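# WEAK CLUSTER POINTS OF HIERARCHICAL ITERATIONS FOR A COUNTABLE FAMILY OF NONEXPANSIVE MAPPINGS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=\beta_nf(x_n)+(1-\beta_n)(\alpha_nSx_n+(1-\alpha_n)T_nx_n)$ when $\alpha_n\to0$ and $\beta_n/\alpha_n\to0$. Here $f$ is a contraction, $S$ and $T_n$ are nonexpansive, $T_n\to T$ uniformly on bounded sets, and $F(T)=\bigcap_nF(T_n)\neq\emptyset$. The space is uniformly convex with a uniformly Gâteaux differentiable norm, for example $L^p$ with $1<p<\infty$. If the iterates are bounded and the data vary slowly enough, we prove that every weak cluster point solves the variational inequality for $I-S$ over $F(T)$. If $\sum\beta_n=\infty$ and the variations are only summable, this holds outside a set of indices of weighted density zero. No weak continuity of the duality mapping is needed. Examples show that weak convergence cannot be improved to strong convergence, and that uniform smoothness cannot replace uniform convexity.

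*Mathematics Subject Classification.* 47H06, 47H09, 47H10, 47J25.

*Key words and phrases.* Hierarchical fixed point, demiclosedness principle, sunny nonexpansive retraction, accretive operator.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $\kappa$-Lipschitz for some $\kappa<1$. We write $F(T)$ for its fixed point set and $J$ for the duality mapping of $E$. Given a contraction $f$, the viscosity method of Moudafi [1] is

$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Tx_n. \tag{1}$$

Maingé and Moudafi [2] added a second nonexpansive mapping $S$:

$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)\big(\alpha_nSx_n+(1-\alpha_n)Tx_n\big). \tag{2}$$

Their purpose was the *hierarchical fixed point problem*: find $z\in F(T)$ such that

$$\langle Sz-z,\,J(q-z)\rangle\le0\qquad\text{for all }q\in F(T). \tag{3}$$

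The Hilbert space theory of [2] and of Marino and Xu [3] treats bounded iterates with $\beta_n/\alpha_n\to0$. Under conditions on the parameters the weak cluster points solve (3), and an error bound for $T$ leads to strong convergence. See also [4, 5].

Alimohammady and Dadashi [6] carried (2) to Banach spaces and to a countable family of nonexpansive mappings:

$$\begin{cases}x_1\in C,\\ y_n=\alpha_nSx_n+(1-\alpha_n)T_nx_n,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n.\end{cases} \tag{4}$$

They obtain strong convergence in uniformly smooth spaces under control conditions that include $\alpha_n/\beta_n\to0$. In that range the limit does not depend on $S$. This raises the following question.

*In the opposite range $\beta_n/\alpha_n\to0$, does (4) still solve problem (3) in spaces such as $L^p$?*

The Hilbert space argument is Minty's. One derives $\limsup_n\langle q-Sq,J(x_n-q)\rangle\le0$ for $q\in F(T)$ and passes to a weak limit inside $J$. The Banach space extensions known to us, such as that of Ceng and Petruşel [7], assume a weakly sequentially continuous duality mapping. This excludes $L^p(0,1)$ for every $p\ne2$ [8]. In those spaces Minty's argument is in fact invalid (Example 4).

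In this paper we answer the question positively, for bounded iterates and in the sense of weak cluster points, in every uniformly convex space with a uniformly Gâteaux differentiable norm. The main step, Theorem 1, is a demiclosedness principle for problem (3). Its proof magnifies the sunny nonexpansive retraction onto $F(T)$ at one solution. This produces nonexpansive mappings that almost fix the iterates, and an inequality of Bruck transfers that property to weak limits.

Theorems 2 and 3 apply the principle to (4), with no error bound or compactness assumption. They give weak convergence when the solution is unique and the data vary slowly enough. We do not claim convergence when there are several solutions. The principle plays the role for (3) that Reich's theorem [9], which dispenses with Opial's condition, plays for the Mann iteration.

## 2. Preliminaries

The duality mapping is defined by $Jx=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}$. Except in Example 2, **$E$ is uniformly convex and has a uniformly Gâteaux differentiable norm.** Then $E$ is reflexive, $J$ is single-valued and homogeneous, and $x\mapsto\langle d,Jx\rangle$ is uniformly continuous on bounded sets for each fixed $d\in E$. Fixed point sets of nonexpansive self-mappings of $C$ are closed and convex.

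**Lemma 1** ([10]). *For all $x,y\in E$,*

$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{5}$$

*For each $r>0$ there is a continuous strictly increasing function $g$ with $g(0)=0$ such that*

$$g(\|x-y\|)\le\|y\|^2-\|x\|^2+2\langle x-y,Jx\rangle\qquad(\|x\|,\|y\|\le r). \tag{6}$$

Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. For $t\in(0,1)$ and $u\in C$, let $R_tu$ be the unique solution $y\in C$ of $y=tu+(1-t)Ty$. Directly from this equation, $R_t$ is nonexpansive and

$$\|u-R_tu\|\le t^{-1}\|u-Tu\|. \tag{7}$$

**Lemma 2** ([11, 12]). *For each $u\in C$ the strong limit $Qu=\lim_{t\to0}R_tu$ exists. It is the unique $z\in F(T)$ such that $\langle u-z,J(q-z)\rangle\le0$ for all $q\in F(T)$.*

In particular, $Q$ is nonexpansive and sunny: $Q(Qu+s(u-Qu))=Qu$ for $0\le s\le1$.

**Lemma 3** ([13]). *Let $D\subset E$ be bounded, closed and convex, and let $\varepsilon>0$. There is $\delta>0$ with the following property. If $V:D\to E$ is any nonexpansive mapping, $x_n\in D$, $x_n\rightharpoonup w$ and $\limsup_n\|x_n-Vx_n\|<\delta$, then $\|w-Vw\|\le\varepsilon$.*

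Indeed, Bruck provides a continuous, convex, strictly increasing $\gamma$ with $\gamma(0)=0$, independent of $V$, such that for all convex combinations

$$\gamma\Big(\Big\|V\Big(\sum\lambda_ix_i\Big)-\sum\lambda_iVx_i\Big\|\Big)\le\max_{i,j}\big(\|x_i-x_j\|-\|Vx_i-Vx_j\|\big).$$

By Mazur's theorem, $\|w-Vw\|\le\gamma^{-1}(2\delta)+\delta$. Lemma 3 contains Browder's demiclosedness principle.

**Lemma 4** ([14]). *Let $a_n\ge0$, $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $a_{n+1}\le(1-\gamma_n)a_n+\delta_n$. If $\delta_n=o(\gamma_n)$ or $\sum|\delta_n|<\infty$, then $a_n\to0$.*

The next lemma is standard (compare [15]).

**Lemma 5.** *If $\{x_n\}\subset C$ is bounded and $x_n-Tx_n\to0$, then $\limsup_n\langle u-Qu,J(x_n-Qu)\rangle\le0$ for every $u\in C$.*

*Proof.* Put $z=Qu$ and $u_s=z+s(u-z)$ for $0<s<1$. We have
$$\|x_n-R_tu_s\|\le\|x_n-R_tx_n\|+\|x_n-u_s\|.$$
Let $n\to\infty$, using (7), and then let $t\to0$. Since $Qu_s=z$, we get $\limsup_n(\|x_n-z\|^2-\|x_n-u_s\|^2)\le0$. By (5),
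$$2s\langle u-z,J(x_n-u_s)\rangle\le\|x_n-z\|^2-\|x_n-u_s\|^2.$$
Hence $\limsup_n\langle u-z,J(x_n-u_s)\rangle\le0$. Now let $s\to0$. □

## 3. Main results

In this section $S,T:C\to C$ are nonexpansive, $F(T)\ne\emptyset$, and $\Omega$ is the solution set of (3). By Lemma 2, $\Omega=F(QS)$, so $\Omega$ is closed and convex. Put

$$G(x,q)=\langle x-Sx,J(x-q)\rangle.$$

Since $S$ is nonexpansive,

$$G(x,q)\ge\langle q-Sq,J(x-q)\rangle\qquad(x,q\in C). \tag{8}$$

**Theorem 1.** *Let $\{x_n\}\subset C$ be bounded. Suppose that $x_n-Tx_n\to0$ and*

$$\limsup_{n\to\infty}G(x_n,q)\le0\qquad\text{for every }q\in F(T). \tag{9}$$

*Then $\Omega\ne\emptyset$, every weak cluster point of $\{x_n\}$ belongs to $\Omega$, and $Sx_n-x_n\to Sz-z$ strongly for every $z\in\Omega$.*

The proof rests on two lemmas. The first adapts the minimization technique of [11, 12]. By a *mean* we understand a linear functional $\mu$ on $\ell^\infty$ with $\mu_n(a_n)\le\limsup_na_n$.

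**Lemma 6.** *Let $\{x_n\}\subset C$ be bounded with $x_n-Tx_n\to0$. If there is a mean $\mu$ with $\mu_nG(x_n,q)\le0$ for all $q\in F(T)$, then $\Omega\ne\emptyset$.*

*Proof.* The function $\varphi(y)=\mu_n\|x_n-y\|^2$ is convex, continuous and coercive. It therefore attains its minimum over $F(T)$ at some point $z$. Let $q\in F(T)$ be the fixed point of the contraction $y\mapsto Q\big(\tfrac12(z+Sy)\big)$. Lemma 5, with $u=\frac12(z+Sq)$, and (8) give

$$\mu_n\langle z-q,J(x_n-q)\rangle\le\mu_n\langle q-Sq,J(x_n-q)\rangle\le\mu_nG(x_n,q)\le0.$$

Apply (6) with $x=x_n-q$ and $y=x_n-z$, and take the mean. We obtain $g(\|z-q\|)\le\varphi(z)-\varphi(q)\le0$, so $q=z$. Thus $z=Q(\frac12(z+Sz))$, which by Lemma 2 is (3). □

**Lemma 7.** *Let $z\in\Omega$. Let $\{x_n\}\subset C$ be bounded, with $x_n-Tx_n\to0$ and $\limsup_nG(x_n,z)\le0$. Then $Sx_n-x_n\to Sz-z$, and every weak cluster point of $\{x_n\}$ belongs to $\Omega$.*

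*Proof.* After a translation we may assume that $z=0$. Put $d=S0$. Then $Q(sd)=0$ for $0\le s\le1$. Let $M=\sup_n\|x_n\|$, and take $g$ from (6) with $r=M+1$.

*Step 1. The displacements converge.* By Lemma 5, $\limsup_n\langle d,Jx_n\rangle\le0$. Since $\|Sx_n-d\|\le\|x_n\|$, inequality (6) gives
$$g(\|x_n-Sx_n+d\|)\le2G(x_n,0)+2\langle d,Jx_n\rangle.$$
Hence $Sx_n-x_n\to d$. It follows that $G(x_n,0)=-\langle d,Jx_n\rangle+o(1)$, and therefore

$$\langle d,Jx_n\rangle\to0. \tag{10}$$

*Step 2. Magnified mappings almost fix $x_n$.* For $s,t\in(0,1)$ and $y\in C$, define
$$V_{s,t}\,y=\frac1sR_t(sSy),\qquad V_s\,y=\frac1sQ(sSy).$$
These are well defined because $0\in C$, and they are nonexpansive mappings from $C$ into $E$. Moreover, $V_{s,t}\to V_s$ pointwise as $t\to0$, and $V_s0=0$.

Fix $s$, and fix $t$ so small that $\eta:=\|V_{s,t}0\|\le1$. Put $v_n=V_{s,t}x_n$. Then

$$\|v_n\|\le\|x_n\|+\eta. \tag{11}$$

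By (7) and Step 1,
$$\|x_n-sv_n\|\le\|x_n-R_tx_n\|+\|x_n-sSx_n\|=\|(1-s)x_n-sd\|+o(1).$$
We estimate the squares of both sides by (5):

$$\begin{aligned}\|x_n-sv_n\|^2&\ge(1-s)^2\|x_n\|^2+2s(1-s)\langle x_n-v_n,Jx_n\rangle,\\ \|(1-s)x_n-sd\|^2&\le(1-s)^2\|x_n\|^2-2s(1-s)\big\langle d,J\big(x_n-\tfrac{s}{1-s}d\big)\big\rangle.\end{aligned}$$

Together with (10), these inequalities yield

$$\limsup_n\langle x_n-v_n,Jx_n\rangle\le\omega(s):=\sup_n\big|\big\langle d,Jx_n-J\big(x_n-\tfrac{s}{1-s}d\big)\big\rangle\big|. \tag{12}$$

Since the norm is uniformly Gâteaux differentiable, $\omega(s)\to0$ as $s\to0$. From (6), (11) and (12) we obtain

$$\limsup_n g(\|x_n-V_{s,t}x_n\|)\le(2M+1)\|V_{s,t}0\|+2\omega(s). \tag{13}$$

*Step 3. Passage to a weak limit.* Suppose that a subsequence of $\{x_n\}$ converges weakly to $w$. By Lemma 3, $w\in F(T)$. Given $\varepsilon>0$, take $\delta$ from Lemma 3 for $D=\{x\in C:\|x\|\le M\}$.

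Let $s$ be so small that $2\omega(s)<g(\delta)$. Since $V_{s,t}0\to0$ as $t\to0$, (13) gives $\limsup_n\|x_n-V_{s,t}x_n\|<\delta$ for all small $t$. Hence $\|w-V_{s,t}w\|\le\varepsilon$, and letting $t\to0$ gives $\|w-V_sw\|\le\varepsilon$. This proves that $V_sw\to w$ strongly as $s\to0$.

Finally, let $q\in F(T)$. Since $F(T)$ is convex and contains $0$, we have $sq\in F(T)$. Apply Lemma 2 to $u=sSw$ with test point $sq$, and divide by $s^2$:
$$\langle Sw-V_sw,\,J(q-V_sw)\rangle\le0.$$
Letting $s\to0$ gives $\langle Sw-w,J(q-w)\rangle\le0$. Thus $w\in\Omega$. □

*Proof of Theorem 1.* Apply Lemma 6, with $\mu$ the limit along a free ultrafilter, and then Lemma 7. □

Applied to constant sequences, Theorem 1 shows that $Sz-z$ is the same vector for all $z\in\Omega$. We denote this vector by $d$. In particular, $\Omega$ has at most one point if $I-S$ is injective on $F(T)$.

From now on, $f:C\to C$ is a contraction with constant $\kappa$, and the $T_n:C\to C$ are nonexpansive mappings such that

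**(H)** $T_n\to T$ uniformly on bounded subsets of $C$, and $F(T)=\bigcap_nF(T_n)$.

**Corollary 1.** *Assume (H). Let $t_n\in(0,1)$ with $t_n\to0$, and let $\{x_n\}\subset C$ be a bounded sequence with $x_n=t_nSx_n+(1-t_n)T_nx_n$. Then every weak cluster point of $\{x_n\}$ belongs to $\Omega$.*

*Proof.* We have $x_n-T_nx_n\to0$, and hence $x_n-Tx_n\to0$. For $q\in F(T)$,
$$t_nG(x_n,q)=-(1-t_n)\langle x_n-T_nx_n,J(x_n-q)\rangle\le0.$$
So Theorem 1 applies. □

For the explicit scheme (4) we use the condition

**(B1)** $\alpha_n\in(0,1]$, $\beta_n\in[0,1]$, $\alpha_n\to0$, $\beta_n/\alpha_n\to0$ and $\sigma_n:=\sum_{k\le n}\alpha_k\to\infty$.

We say that $N\subset\mathbb N$ has *full density* if $\sum_{k\le n,\,k\notin N}\alpha_k=o(\sigma_n)$.

**Theorem 2.** *Assume (H) and (B1). Suppose that the sequence $\{x_n\}$ generated by (4) is bounded and that $x_{n+1}-x_n\to0$. Then $\Omega\neq\emptyset$, and the following hold.*

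(i) *There is a set $N$ of full density such that every weak cluster point of $\{x_n\}_{n\in N}$ belongs to $\Omega$, and $Sx_n-x_n\to d$ along $N$.*

(ii) *Every weak cluster point of the averages $\sigma_n^{-1}\sum_{k\le n}\alpha_kx_k$ belongs to $\Omega$.*

(iii) *If $\|x_{n+1}-x_n\|=o(\alpha_n)$, then (i) holds with $N=\mathbb N$.*

*Proof.* All the sequences in (4) are bounded, so $x_{n+1}-T_nx_n\to0$. Hence $x_n-Tx_n\to0$. Write

$$x_{n+1}=\big[\alpha_nx_n+(1-\alpha_n)T_nx_n\big]+\alpha_n(Sx_{n+1}-x_{n+1})+\alpha_ne_n,$$

where
$$\|e_n\|\le2\|x_{n+1}-x_n\|+\frac{\beta_n}{\alpha_n}\|f(x_n)-y_n\|\to0.$$
For $q\in F(T)$, the term in square brackets is within distance $\|x_n-q\|$ of $q$. Thus (5) gives

$$2\alpha_nG(x_{n+1},q)\le\|x_n-q\|^2-\|x_{n+1}-q\|^2+o(\alpha_n). \tag{14}$$

Summing, we get

$$\limsup_n\frac1{\sigma_n}\sum_{k\le n}\alpha_kG(x_{k+1},q)\le0. \tag{15}$$

The limit of the weighted averages along a free ultrafilter defines a mean. Lemma 6, applied to $\{x_{n+1}\}$, therefore provides a point $z\in\Omega$.

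(i) Since $z=QSz$, Lemma 5 and (8) give $\liminf_nG(x_{n+1},z)\ge0$. Put $b_k=|G(x_{k+1},z)|$. By (15), $\sigma_n^{-1}\sum_{k\le n}\alpha_kb_k\to0$.

We now use the Koopman–von Neumann argument. Choose positive numbers $\theta_n\downarrow0$ that bound these averages, and let $N=\{k:b_k\le\sqrt{\theta_k}\}$. If $k\le n$ and $k\notin N$, then $b_k>\sqrt{\theta_n}$. Hence
$$\frac1{\sigma_n}\sum_{k\le n,\,k\notin N}\alpha_k\le\sqrt{\theta_n}\to0,$$
so $N$ has full density. Lemma 7 applies to $\{x_{n+1}\}_{n\in N}$. Since $x_{n+1}-x_n\to0$, its conclusions also hold for $\{x_n\}_{n\in N}$.

(ii) By (i) and reflexivity, $\limsup_{n\in N}\langle x_n,x^*\rangle\le\sup_{y\in\Omega}\langle y,x^*\rangle$ for each $x^*\in E^*$. The averages satisfy the same bound, because $N$ has full density. Since $\Omega$ is closed and convex, (ii) follows by separation.

(iii) In this case (14) gives $\limsup_nG(x_{n+1},z)\le0$, so Lemma 7 applies to the whole sequence. □

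The hypotheses on $x_{n+1}-x_n$ follow from conditions on the data. For bounded $B\subset C$, put

$$\Delta_n(B)=|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+\sup_{x\in B}\|T_{n+1}x-T_nx\|,$$

and consider the conditions

**(B2)** $\sum\beta_n=\infty$, and $\sum\Delta_n(B)<\infty$ for every bounded $B$;

**(B3)** $\sum\beta_n=\infty$, and $\Delta_n(B)=o(\alpha_{n+1}\beta_{n+1})$ for every bounded $B$.

Condition (B2) combines control conditions used in [6] with the condition of Aoyama, Kimura, Takahashi and Toyoda [16]. When $T_n=T$, conditions (B1)–(B3) all hold for $\alpha_n=n^{-a}$ and $\beta_n=n^{-b}$ with $0<a<b<1$.

**Theorem 3.** *Assume (H) and (B1), and suppose that the sequence $\{x_n\}$ generated by (4) is bounded.*

(a) *Under (B2), $\Omega\neq\emptyset$ and conclusions (i) and (ii) of Theorem 2 hold.*

(b) *Under (B3), every weak cluster point of $\{x_n\}$ belongs to $\Omega$, and $Sx_n-x_n\to d$ strongly. If (3) has only one solution, then $\{x_n\}$ converges weakly to it.*

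*Proof.* Write (4) as $x_{n+1}=W_nx_n$. The mapping $W_n$ is $(1-c\beta_n)$-Lipschitz, where $c=1-\kappa$. Let $B=\{x_n:n\ge1\}$. For some constant $K$,

$$\begin{aligned}\|x_{n+2}-x_{n+1}\|&\le\|W_{n+1}x_{n+1}-W_{n+1}x_n\|+\|W_{n+1}x_n-W_nx_n\|\\&\le(1-c\beta_{n+1})\|x_{n+1}-x_n\|+K\Delta_n(B).\end{aligned}$$

Under (B2), Lemma 4 gives $x_{n+1}-x_n\to0$.

Under (B3), we have $\alpha_n/\alpha_{n+1}=1+o(\beta_{n+1})$. For large $n$, the numbers $a_n=\|x_{n+1}-x_n\|/\alpha_n$ therefore satisfy
$$a_{n+1}\le\big(1-\tfrac c2\beta_{n+1}\big)a_n+o(\beta_{n+1}),$$
and Lemma 4 gives $a_n\to0$. In both cases Theorem 2 completes the proof. □

We now examine the hypotheses and conclusions. In Examples 1–3 we take
$$f=0,\qquad\alpha_n=(n+1)^{-1/4},\qquad\beta_n=(n+1)^{-1/2},$$
and $C$ is the whole space. We write $H=L^2(0,1)$ and $(T_0y)(\lambda)=(1-\lambda)y(\lambda)$, and $\mathbf 1$ denotes the constant function $1$.

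**Example 1.** *Strong convergence can fail in Theorem 3(b), even in a Hilbert space with $F(T)=\{0\}$. Boundedness of the iterates is not automatic.*

*Proof.* Take $E=H$, $T_n=T_0$ and $Sy=y+\mathbf 1$. Let $\{u_n\}$ be the iterates with $u_1=0$. The mapping $W_n$ is $(1-\beta_n)$-Lipschitz, and its fixed point is

$$z_n(\lambda)=\frac{\alpha_n}{b_n+(1-\alpha_n)\lambda},\qquad b_n=\frac{\beta_n}{1-\beta_n}.$$

We have
$$\|z_n\|^2=\frac{\alpha_n^2}{b_n(b_n+1-\alpha_n)}\to1,$$
while $z_n\to0$ uniformly on each interval $[\varepsilon,1]$. Also
$$\beta_{n+1}\|z_{n+1}-z_n\|\le\|W_{n+1}z_n-W_nz_n\|=O(n^{-5/4}).$$
Thus $\|u_{n+1}-z_{n+1}\|\le(1-\beta_n)\|u_n-z_n\|+o(\beta_n)$, and $u_n-z_n\to0$ by Lemma 4. Consequently

$$u_n\rightharpoonup0,\qquad\|u_n\|\to1,\qquad u_n-T_0u_n\to0. \tag{16}$$

If instead $Sy=y+h$ with $h(\lambda)=\lambda^{-1/4}$, then the iterates are $hu_n$. Their norms tend to infinity, because the mass of $u_n^2$ concentrates at $0$. □

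**Example 2.** *In a uniformly smooth space that is not uniformly convex, all other hypotheses of Theorem 3 can hold while $\{x_n\}$ converges weakly to a point of $F(T)\setminus\Omega$.*

*Proof.* Let $E=\mathbb R\times H$, with unit ball $\{(a,y):((|a|-1)^+)^2+\|y\|^2\le1\}$. The dual norm $|b|+(b^2+\|v\|^2)^{1/2}$ is uniformly convex, so $E$ is uniformly smooth. The norm of $E$ is nondecreasing in $\|y\|$, and
$$\|y\|\le\|(a,y)\|\le\max\{|a|,\|y\|\}.$$
Hence the mappings
$$T(a,y)=(a,T_0y),\qquad S(a,y)=(\|y\|,\,y+\mathbf 1)$$
are nonexpansive. We have $F(T)=\mathbb R\times\{0\}$, and $J(c,0)$ is the functional $(a,y)\mapsto ca/4$. So (3) at $z=(a,0)$ reads $-a(c-a)\le0$ for all $c$, and $\Omega=\{(0,0)\}$.

With $T_n=T$ and $x_1=0$, the iterates are $x_n=(a_n,u_n)$, where
$$a_{n+1}=(1-\beta_n)\big((1-\alpha_n)a_n+\alpha_n\|u_n\|\big).$$
By (16), $|a_{n+1}-1|\le(1-\alpha_n)|a_n-1|+o(\alpha_n)$. Hence $x_n\rightharpoonup(1,0)$. □

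**Example 3.** *The exceptional set of indices in Theorem 3(a) cannot be removed, even in a Hilbert space.*

*Proof.* In the Hilbert sum $\mathbb R\oplus H$, let
$$T(a,y)=(\min\{a,0\},T_0y),\qquad S(a,y)=(0,\,y+\mathbf 1),\qquad x_1=0.$$
Then $F(T)=(-\infty,0]\times\{0\}$ and $\Omega=\{(0,0)\}$.

We choose integers $m_k>1$ inductively, with $m_{k+1}>m_k+2^k$. Let $P_k$ be the metric projection onto the half-space $\{(a,y):a+\langle y,u_{m_k}\rangle\le0\}$, which contains $F(T)$. Put
$$T_n=(1-2^{-k})T+2^{-k}P_k\qquad\text{for }m_k\le n<m_k+2^k,$$
and $T_n=T$ for all other $n$. Then (H), (B1) and (B2) hold.

At each step with $T_n=T$, the distance $\|x_n-(0,u_n)\|$ is multiplied by at most $1-\beta_n$. Fix $m_1,\dots,m_{k-1}$ and let $m=m_k\to\infty$. Then $x_m-(0,u_m)\to0$. By (16) and induction on $j\le2^k$,

$$x_{m+j}=\big(-c_j,(1-c_j)u_m\big)+o(1),\qquad c_j=\tfrac12\big(1-(1-2^{-k})^j\big).$$

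Indeed, up to $o(1)$, the mapping $T$ fixes this point and $P_k$ sends it to $(-\frac12,\frac12u_m)$.

Choose $m_k$ so large that all these errors are below $1/20$. Then $\{x_n\}$ is bounded. Since $c_{2^k}\ge\frac12(1-e^{-1})>0.3$, the first coordinate of $x_{m_k+2^k}$ is at most $-1/4$. So some weak cluster point lies outside $\Omega$. □

**Example 4.** *In $L^p(0,1)$, with $1<p<\infty$ and $p\ne2$, a weak limit lying in $F(T)$ of a sequence satisfying (9) need not solve (3). Moreover, Corollary 1 fails if $T_n\to T$ only pointwise.*

*Proof.* Let $A_n$ be the set of points whose $n$-th ternary digit is $0$. Put
$$\xi_n=\pm\big(2^{1/(p-1)}\chi_{A_n}-\chi_{A_n^c}\big).$$
Then $\int|\xi_n|^{p-2}\xi_n=0$. Since $p\neq2$, the sign can be chosen so that $m=\int\xi_n>0$. Clearly $\xi_n\rightharpoonup m\mathbf 1$.

Write the conditional expectation of $x$ with respect to $\{A_n,A_n^c\}$ as $a\xi_n+c\mathbf 1$, and define $T_nx=a\xi_n+c^+\mathbf 1$. For each $a$, the convex function $c\mapsto\|a\xi_n+c\mathbf 1\|$ has its minimum at $0$. Hence $T_n$ is nonexpansive.

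The conditional expectations converge in norm to $(\int x)\mathbf 1$. So $T_nx\to Tx:=(\int x)^+\mathbf 1$, and $F(T)=\bigcap_nF(T_n)=\{c\mathbf 1:c\ge0\}$.

For $Sx=x-\mathbf 1$ we have $\Omega=\{0\}$. Given $t_n\in(0,1)$ with $t_n\to0$, the points
$$x_n=\xi_n-\frac{t_n}{1-t_n}\mathbf 1$$
satisfy $x_n=t_nSx_n+(1-t_n)T_nx_n$. As in Corollary 1, they satisfy (9). However, $x_n\rightharpoonup m\mathbf 1\in F(T)\setminus\Omega$. □

In a Hilbert space, (8), (9) and Minty's lemma show that every weak limit lying in $F(T)$ solves (3). Thus Theorem 1 makes an essential additional use of the strong condition $x_n-Tx_n\to0$.

## 4. Applications to zeros of m-accretive operators

An operator $A\subset E\times E$ is *accretive* if $\langle v-v',J(x-x')\rangle\ge0$ whenever $v\in Ax$ and $v'\in Ax'$. It is *m-accretive* if, in addition, $I+rA$ is onto for all $r>0$. In this section $A$ is m-accretive and $A^{-1}(0)\ne\emptyset$. The resolvent $J^A_r=(I+rA)^{-1}$ is nonexpansive, $F(J_r^A)=A^{-1}(0)$, and (see [16])

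$$\|J^A_rx-J^A_sx\|\le\frac{|r-s|}{r}\,\|x-J^A_rx\|. \tag{17}$$

Browder's principle says that a weak limit of approximate zeros is a zero. The next theorem adds that a strong limit of the rescaled residuals is an outward normal to the zero set at that point.

**Theorem 4.** *Let $v_n\in Ax_n$ and $x_n\rightharpoonup w$. Suppose that $t_n>0$, $t_n\to0$ and $v_n/t_n\to h$ strongly. Then $0\in Aw$, and*
$$\langle h,J(q-w)\rangle\le0\qquad\text{for all }q\in A^{-1}(0).$$

*Proof.* Take $C=E$, $T=J_1^A$ and $Sx=x+h$. Since $x_n=T(x_n+v_n)$, we have $\|x_n-Tx_n\|\le\|v_n\|\to0$. For $q\in A^{-1}(0)$, accretivity gives
$$G(x_n,q)=-t_n^{-1}\langle v_n,J(x_n-q)\rangle+o(1)\le o(1).$$
Now apply Theorem 1. □

The resolvent scheme of [6] uses two resolvents of the same operator. We can replace the first of them by any nonexpansive mapping, for instance by a resolvent of a second operator having no zero in common with $A$.

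**Theorem 5.** *Let $S:E\to E$ be nonexpansive and let $f:E\to E$ be a contraction. Assume (B1), $\sum\beta_n=\infty$, $0<r_n\to r\in(0,\infty)$, and*
$$|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|r_{n+1}-r_n|=o(\alpha_{n+1}\beta_{n+1}).$$
*Suppose that the sequence generated by*

$$\begin{cases}x_1\in E,\\ y_n=\alpha_nSx_n+(1-\alpha_n)J^A_{r_n}x_n,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n\end{cases}$$

*is bounded. Then each weak cluster point $w$ of $\{x_n\}$ is a zero of $A$ and satisfies $\langle Sw-w,J(q-w)\rangle\le0$ for all $q\in A^{-1}(0)$. If only one zero of $A$ has this property, then $\{x_n\}$ converges weakly to it.*

*Proof.* By (17), the mappings $T_n=J^A_{r_n}$ and $T=J_r^A$ satisfy (H) and (B3). Apply Theorem 3(b). □
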